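# COMPACTNESS AND FIXED POINTS OF UNIFORMLY LIPSCHITZIAN MAPPINGS AND SEMIGROUPS ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there is an absolute constant $k_0$ such that a nonempty convex subset of a normed space is compact if and only if each of its uniformly $k_0$-Lipschitzian self-mappings has a fixed point. This strengthens the theorem of Lin and Sternfeld, which gives no uniform control of the iterates. On every bounded convex set which is not totally bounded, we construct such a mapping $T$ with $T^7=T$ and without approximate fixed points. In the opposite direction, we prove that a uniformly asymptotically regular and uniformly Lipschitzian semigroup on a closed convex subset of a Banach space has a common fixed point if it has a bounded orbit and is asymptotically sparse. No restriction on the size of the Lipschitz constant is needed. We apply this result to split equality fixed point problems with an invariant constraint set, and show by an example that sparsity cannot be omitted.

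**Keywords.** Fixed point property; Lipschitz retraction; Split equality fixed point problem; Uniformly asymptotically regular semigroup; Uniformly Lipschitzian mapping.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real normed space $E$. A mapping $T:C\to C$ is *uniformly $k$-Lipschitzian* if
$$\|T^nx-T^ny\|\le k\|x-y\|,\qquad \forall\,x,y\in C,\ n\ge1.$$
We write $Fix(T)$ for its set of fixed points and $d(T)=\inf_{x\in C}\|x-Tx\|$ for its minimal displacement.

Uniform Lipschitz conditions occur throughout the iterative theory of fixed point and split problems. Following Cholamjiak and Sunthrayuth [1], Abass, Izuchukwu and Mewomo [2] studied a split equality problem for two Bregman relatively nonexpansive semigroups on arbitrary closed convex sets. Their semigroups are uniformly Lipschitzian and uniformly asymptotically regular (u.a.r.), and the existence of fixed points is a separate hypothesis. Relative nonexpansiveness presupposes a fixed point, so any existence result must come from the other two conditions. This raises the following question.

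*On which convex sets does a uniform Lipschitz condition, with or without asymptotic regularity, produce a fixed point?*

Compactness is sufficient by Schauder's theorem. Klee [3] showed that it is necessary for continuous mappings. In 1985, Lin and Sternfeld obtained the Lipschitz version.

**Theorem 1.1.** [4] *Every noncompact convex subset $C$ of a normed space admits a Lipschitz self-mapping $T$ without fixed points. If $C$ is not totally bounded, then one can have $d(T)>0$.*

The Lipschitz constants of the iterates in Theorem 1.1 are allowed to grow. For balls, a uniform bound follows from the theorem of Benyamini and Sternfeld.

**Theorem 1.2.** [5] *In every infinite-dimensional normed space, there is a Lipschitz retraction $R$ of the unit ball onto the unit sphere.*

Indeed, $-R$ is uniformly Lipschitzian and has no fixed point. This argument uses the interior and the symmetry of the ball. It does not apply to a thin set such as the closed convex hull of an orthonormal sequence. Domínguez Benavides and Japón [6] characterized compactness by means of uniformly Lipschitzian mappings in $\ell_1$ and some related spaces. Fixed point free mappings of balls with $d(T)=0$ were studied by Barroso and Ferreira [7].

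Control of the iterates is a serious restriction. In Theorem 1.1, the Lipschitz constant can be brought arbitrarily close to $1$ by averaging $T$ with the identity. In contrast, Goebel and Kirk [8] proved that a uniform constant close to $1$ forces a fixed point on bounded closed convex subsets of a uniformly convex space. The exact threshold in Hilbert spaces was found recently.

**Theorem 1.3.** [9, 10] *If $k<\pi/2$, then every uniformly $k$-Lipschitzian self-mapping of a nonempty bounded closed convex subset of a Hilbert space has a fixed point. The constant $\pi/2$ is sharp.*

Motivated by these results, we answer the above question completely for uniformly Lipschitzian mappings. There is one constant $k_0$, independent of the space and of the set, such that every noncompact convex set admits a uniformly $k_0$-Lipschitzian self-mapping without fixed points (Theorem 3.1 and Corollary 3.1). To the best of our knowledge, this is new even in Hilbert spaces, and even with a constant depending on the set.

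As in [4], we place a polyhedron inside $C$ and retract onto it. The dynamics on the polyhedron comes from the discovery of Conner and Floyd [11] that a periodic map whose period is not a prime power can act without fixed points on a contractible finite-dimensional complex. Their mapping telescope has infinite length, so it cannot serve as a Lipschitz retract of a bounded convex set. Our main step is to construct a bounded complex with a fixed point free symmetry of order six which is contractible in a uniform Lipschitz sense. We use two standard topological devices for this purpose: Eilenberg's infinite cancellation trick, and joins of complexes which are acyclic at complementary primes.

We then consider the u.a.r. semigroups of [1, 2]. Without compactness, the usual existence theorems for asymptotically regular semigroups require a small Lipschitz constant (see [12]), and Lin [13] constructed a u.a.r. mapping without fixed points. We prove that any finite uniform constant suffices if there is a bounded orbit and the semigroup is asymptotically sparse (Theorem 3.2). The mappings of Theorem 3.1 have sparse ranges, so asymptotic regularity is exactly the hypothesis they violate.

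## 2. Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$. For a bounded set $D\subset E$, let $\chi(D)$ be the infimum of those $r>0$ for which finitely many balls of radius $r$ cover $D$. Thus $\chi(D)=0$ if and only if $D$ is totally bounded. The value of $\chi$ on a finite union is the maximum of its values on the pieces.

A simplicial complex with vertex set $V$ is identified with the set of probability vectors on $V$ supported on its simplices. Metric statements refer to the norm of $\ell_\infty(V)$, so simplicial isomorphisms are isometries. Homotopy statements about infinite complexes refer to the CW topology.

Let $G=[0,\infty)$ or $G=\mathbb N$. A *semigroup* on $C$ is a family $\{T(t)\}_{t\in G}$ of self-mappings with $T(0)=I$ and $T(t+h)=T(t)T(h)$. It is *uniformly Lipschitzian* if all $T(t)$ have a common Lipschitz constant. It is *u.a.r.* if, for every $h\in G$ and every bounded $B\subset C$,
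$$\lim_{t\to\infty}\sup_{x\in B}\|T(h)T(t)x-T(t)x\|=0. \tag{2.1}$$
In [1, 2], this condition is written with the duality mapping. In their spaces, that mapping and its inverse are uniformly continuous on bounded sets. Hence the two versions agree for uniformly Lipschitzian semigroups with a bounded orbit.

**Definition 2.1.** A sequence $\{u_n\}_{n\ge1}$ in $E$ is *uniformly independent* if there are $R,\delta>0$ such that
$$\|u_n\|\le R,\qquad \operatorname{dist}\big(u_n,\operatorname{span}\{u_j:j<n\}\big)\ge\delta,\qquad\forall\,n\ge1.$$
Every normalized basic sequence has this property. Let $\Sigma_m$ denote the set of linear combinations of at most $m$ of the vectors $u_n$.

A semigroup on $C$ is *asymptotically sparse* if there are such a sequence, an integer $m\ge1$ and a point $x_*\in E$ for which
$$\lim_{t\to\infty}\sup_{x\in B}\operatorname{dist}\big(T(t)x,\,x_*+\Sigma_m\big)=0 \tag{2.2}$$
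for every bounded $B\subset C$.

Note that bounded subsets of $\Sigma_m$ need not be totally bounded, even for $m=1$.

**Lemma 2.1.** [14, Chapter 1] *A Lipschitz mapping from a subset of a metric space into $\ell_\infty(W)$ extends to the whole space with the same Lipschitz constant.*

**Lemma 2.2.** *Let $X,Y,Y'$ be nonempty simplicial complexes.*

(i) [15] *If $Y$ is connected, then the join $Y*Y'$ is simply connected. Over a field,*
$$\widetilde H_{n+1}(Y*Y')\cong\bigoplus_{i+j=n}\widetilde H_i(Y)\otimes\widetilde H_j(Y').$$

(ii) [16, Corollaries 3A.7 and 4.33] *If $X$ is simply connected and its reduced homology vanishes over every field, then $X$ is contractible.*

(iii) [17] *If $Y\subset Y'$ are finite and the inclusion is null-homotopic, then it admits a piecewise linear, hence Lipschitz, null-homotopy.*

**Lemma 2.3.** (Poincaré–Miranda, see [18]) *Let $F:[0,1]^m\to\mathbb R^m$ be continuous. Suppose that, for each $i$, we have $F_i(s)\ge0$ when $s_i=0$ and $F_i(s)\le0$ when $s_i=1$. Then $F$ has a zero.*

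We also need three elementary facts.

**Lemma 2.4.** *Let $\{u_n\}$ be uniformly independent with constants $R,\delta$. If $a$ has at most $m$ nonzero coordinates, then*
$$\delta(1+R/\delta)^{1-m}\|a\|_\infty\le\Big\|\sum_na_nu_n\Big\|\le mR\|a\|_\infty .$$
*In particular, each $\Sigma_m$ is closed.*

*Proof.* The upper estimate is clear. Put $y=\sum a_nu_n$. The last nonzero coefficient has modulus at most $\|y\|/\delta$. Deleting its term leaves a vector of norm at most $(1+R/\delta)\|y\|$. Repeating this step gives the lower estimate.

Applied with $2m$ in place of $m$, the estimates show that $\Sigma_m$ is bi-Lipschitz equivalent to the set of vectors in $\ell_\infty$ with at most $m$ nonzero coordinates. That set is complete. □

**Lemma 2.5.** *Let $D\subset E$ be bounded with $\chi=\chi(D)>0$. Then there are $x_*,x_1,x_2,\ldots\in D$ such that $u_n=x_n-x_*$ is uniformly independent with $R=3\chi$ and $\delta=\chi/2$.*

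*Proof.* Cover $D$ by finitely many balls of radius $3\chi/2$. The intersection $D_1$ of $D$ with one of them satisfies $\chi(D_1)=\chi$ and $\operatorname{diam}D_1\le3\chi$. Fix $x_*\in D_1$. The bounded set $D_1-x_*$ cannot lie within distance $\chi/2$ of a finite-dimensional subspace, since this would give $\chi(D_1)\le\chi/2$. Hence the points $x_n\in D_1$ can be chosen inductively. □

**Lemma 2.6.** *For an infinite set $W$ and $z\in\ell_\infty(W)$, put*
$$\theta_m(z)=\inf_{A\subset W,\ |A|=m}\ \sup_{w\notin A}z_w^+,\qquad (\Theta_mz)_w=(z_w-\theta_m(z))^+ .$$
*Then $\Theta_m$ is a $2$-Lipschitz retraction onto the set of nonnegative vectors with at most $m$ nonzero coordinates.*

*Proof.* The function $\theta_m$ is $1$-Lipschitz and vanishes on that set. Suppose that $m+1$ coordinates of $z$ exceed $\theta_m(z)$. Every $A$ misses one of them, so $\theta_m(z)$ is at least their minimum. This is a contradiction. □

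## 3. Main Results

We begin with the complex. Call $I$ a *successor set* if it has a distinguished element $0$ and a bijection $i\mapsto i'$ from $I$ onto $I\setminus\{0\}$. The basic example is $\mathbb N$ with $i'=i+1$. It is important that the construction works for every successor set.

For $p\in\{2,3\}$, let $\gamma$ generate the cyclic group $\mathbb Z_p$. Define a two-dimensional cell complex $Y_p(I)$ with the following cells, where $l$ runs modulo $p$ and $i\in I$:

- vertices $\gamma^lv$;
- edges $\gamma^la_i$ from $\gamma^lv$ to $\gamma^{l+1}v$;
- discs $\gamma^lb_i$, attached along the $\gamma^l$-translate of the closed path
$$\big(a_i\cdot\gamma a_i\cdots\gamma^{p-1}a_i\big)\cdot\big(a_{i'}\cdot\gamma a_0\cdot(\gamma a_{i'})^{-1}\cdot a_0^{-1}\big).$$

With $\nu=1+\gamma+\dots+\gamma^{p-1}$, the cellular boundaries are
$$\partial a_i=(\gamma-1)v,\qquad \partial b_i=\nu a_i+(1-\gamma)(a_{i'}-a_0). \tag{3.1}$$

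To triangulate $Y_p(I)$, first bisect all edges. The attaching path of a disc then has successive vertices $c_r$, with $r$ taken modulo $2(p+4)$ and $c_r\neq c_{r+1}$. For each disc, add new vertices $d_r$ and $o$, together with the triangles
$$\{c_r,c_{r+1},d_r\},\qquad \{c_{r+1},d_r,d_{r+1}\},\qquad \{d_r,d_{r+1},o\}.$$
The action of $\gamma$ is simplicial. It fixes no point, because it moves every open cell of the original complex to a different one.

Put
$$X(I)=Y_2(I)*Y_3(I),$$
and let $g$ act by the generator $\gamma$ on each factor. Then $g^6$ is the identity, $g$ fixes no point of $X(I)$, and each simplex of $X(I)$ has at most six vertices.

For a finite set $J$ with $0\in J\subset I$, let $Y_p(J)$ consist of the vertices $\gamma^lv$, the edges $\gamma^la_i$ with $i\in J$, and the discs $\gamma^lb_i$ with $i,i'\in J$. Put $X(J)=Y_2(J)*Y_3(J)$. These finite complexes increase with $J$ and exhaust $X(I)$. Each is determined by the set $J$, its element $0$, and the relation $i'=j$ on $J$.

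**Lemma 3.1.** *For every successor set $I$, the complex $X(I)$ is contractible.*

*Proof.* Let $\mathbb F$ be a field of characteristic different from $p$. The idempotent $e=\nu/p$ splits the group algebra as
$$\mathbb F[\mathbb Z_p]=\mathbb Fe\oplus\Lambda,\qquad \Lambda=(1-e)\mathbb F[\mathbb Z_p].$$
The cellular chain complex of $Y_p(I)$ splits accordingly.

On the first summand, $\gamma=1$ and $\nu=p$. By (3.1), we have $\partial(ea_i)=0$ and $\partial(eb_i)=p\,ea_i$. Thus this summand has homology $\mathbb F$ in degree zero and no other homology.

On $\Lambda$, we have $\nu=0$. Moreover, $1-\gamma$ is invertible there, since its kernel in the finite-dimensional algebra $\mathbb F[\mathbb Z_p]$ is $\mathbb Fe$. Hence, on the second summand, the boundary map from edges to vertices is onto. Its kernel is the free $\Lambda$-module with basis $\{a_j-a_0:j\ne0\}$. Now
$$\partial b_i=(1-\gamma)(a_{i'}-a_0),$$
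and $i\mapsto i'$ is a bijection onto $I\setminus\{0\}$. So the boundary map on discs is an isomorphism onto that kernel, and the second summand has no homology.

Therefore $Y_p(I)$ has zero reduced homology over $\mathbb F$. For any field, this applies to at least one of $p=2$ and $p=3$. Since $Y_2(I)$ is connected, Lemma 2.2 (i) and (ii) complete the proof. □

The next lemma turns contractibility for all successor sets into a uniform statement for $\mathbb N$.

**Lemma 3.2.** *For every $m$, there are constants $M(m)$ and $K(m)$ with the following property. If $0\in J\subset\mathbb N$ and $|J|\le m$, then there are a set $\widetilde J$ with $J\subset\widetilde J\subset\mathbb N$ and $|\widetilde J|\le M(m)$, and a $K(m)$-Lipschitz mapping*
$$h:X(J)\times[0,1]\to X(\widetilde J),$$
*such that $h(\cdot,0)$ is the inclusion and $h(\cdot,1)$ is constant.*

*Proof.* We first find $M(m)$ without the Lipschitz requirement. Suppose that there is no such bound. Then, for every $n$, there is a set $J_n=\{j_n^1,\dots,j_n^m\}$, with $j_n^1=0$ and repetitions allowed, such that $X(J_n)$ is not null-homotopic in any $X(\widetilde J)$ with $\widetilde J\supset J_n$ and $|\widetilde J|\le n$.

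Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $I^*$ be the set of sequences in $\mathbb N$ modulo equality on a member of $\mathcal U$. With the class of the zero sequence and the operation $[j_n]'=[j_n+1]$, it is a successor set. Put $J^*=\{[j_n^1],\dots,[j_n^m]\}$.

By Lemma 3.1, the finite complex $X(J^*)$ is null-homotopic in $X(I^*)$. The homotopy has compact image, so it takes place in $X(L^*)$ for some finite set
$$L^*=\{[j_n^1],\dots,[j_n^M]\},\qquad M\ge m.$$
Put $L_n=\{j_n^1,\dots,j_n^M\}$. For all $n$ in some member of $\mathcal U$, each of the finitely many relations $j_n^a=j_n^b$ and $j_n^a+1=j_n^b$ holds if and only if the corresponding relation holds in $I^*$. For these $n$, the pairs $(X(L_n),X(J_n))$ and $(X(L^*),X(J^*))$ are isomorphic. Taking such an $n\ge M$ contradicts the choice of $J_n$.

Thus $M(m)$ exists. There are only finitely many isomorphism types of pairs $(X(\widetilde J),X(J))$ with $|\widetilde J|\le M(m)$. For each type whose inclusion is null-homotopic, choose a Lipschitz null-homotopy by Lemma 2.2 (iii). Let $K(m)$ be the largest of their constants. □

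From now on, let $X=X(\mathbb N)$, and let $V$ be its countable vertex set. Write $\delta_j$ for the unit coordinate vectors and define
$$X'=\big\{(rz,(1-r)\delta_j): z\in X,\ j\in\mathbb N,\ 2^{-j}\le r\le1\big\}\subset\ell_\infty(V\sqcup\mathbb N).$$
Both $X$ and $X'$ consist of probability vectors with at most seven nonzero coordinates. We let $g$ permute the coordinates in $V$ and fix those in $\mathbb N$. Then $g$ is an isometry of each set onto itself.

**Lemma 3.3.** *There are Lipschitz retractions $\rho:\ell_\infty(V)\to X$ and $\rho':\ell_\infty(V\sqcup\mathbb N)\to X'$. Moreover,*
$$\|gz-z\|_\infty\ge\tfrac16,\qquad\forall\,z\in X. \tag{3.2}$$

*Proof.* Let
$$\Delta=\Big\{z\in\ell_\infty(V): z\ge0,\ |\operatorname{supp}z|\le6,\ \sum_vz_v\le1\Big\}.$$
This is a six-dimensional simplicial complex whose vertices are the origin and the vectors $\delta_v$. It contains $X$ as a subcomplex. By Lemma 2.6,
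$$z\mapsto\frac{\Theta_6z}{\max\{1,\|\Theta_6z\|_1\}}$$
retracts $\ell_\infty(V)$ onto $\Delta$. This mapping is Lipschitz, because the $\ell_1$ and $\ell_\infty$ norms are equivalent on vectors with at most twelve nonzero coordinates. It therefore suffices to retract $\Delta$ onto $X$.

We define $\rho$ on the $d$-skeleton of $\Delta$, for $d=0,\dots,6$, so that it is the identity on simplices of $X$ and the following holds with some constants $L_d$ and $m_d$:

$(*)$ On each simplex $\sigma$ of dimension at most $d$, the mapping $\rho$ is $L_d$-Lipschitz, and $\rho(\sigma)\subset X(J_\sigma)$ for some $J_\sigma$ with $|J_\sigma|\le m_d$.

Every simplex of $X$ lies in some $X(J)$ with $|J|\le5$, so such simplices satisfy $(*)$. For $d=0$, it remains only to send the origin to a vertex of $X$.

Suppose that $(*)$ holds for $d-1$, and let $\sigma$ be a $d$-simplex not in $X$. Then $\rho(\partial\sigma)\subset X(J)$ for a set $J$ with $|J|\le(d+1)m_{d-1}$. Also, $\rho|_{\partial\sigma}$ has a Lipschitz constant independent of $\sigma$. For $d=1$, this holds because distinct vertices are at distance $1$ and $\operatorname{diam}X\le1$. For $d\ge2$, it holds because the intrinsic and ambient metrics on the boundary of a simplex are equivalent, and $\sigma$ is isometric to one of two fixed models.

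Take $h$ from Lemma 3.2, let $b_\sigma$ be the barycenter of $\sigma$, and put
$$\rho\big((1-\lambda)y+\lambda b_\sigma\big)=h\big(\rho(y),\min\{2\lambda,1\}\big),\qquad y\in\partial\sigma,\ 0\le\lambda\le1.$$
This mapping is constant where $\lambda\ge1/2$. Where $\lambda\le1/2$, the pair $(y,\lambda)$ is a Lipschitz function of the point, with a constant depending only on $d$. Thus $(*)$ holds for $d$.

For $z,\tilde z\in\Delta$, the coordinatewise minimum $z\wedge\tilde z$ shares a simplex with $z$ and shares a simplex with $\tilde z$. It lies within $\|z-\tilde z\|_\infty$ of each. Hence $\rho$ is $2L_6$-Lipschitz on $\Delta$, which gives the first retraction. Denote its Lipschitz constant on $\ell_\infty(V)$ by $L$.

For $(y,w)\in\ell_\infty(V)\times\ell_\infty(\mathbb N)$, put
$$\eta_j=\min\{(\Theta_1w)_j,\,1-2^{-j}\},\qquad r=1-\|\eta\|_\infty,\qquad a_v=\min\{y_v^+,r\}.$$
These are Lipschitz functions of $(y,w)$. Since $\eta$ has at most one nonzero coordinate, we have $r>0$. The formula
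$$\rho'(y,w)=\big(r\rho(a/r),\eta\big)$$
defines a retraction onto $X'$. It is Lipschitz because, for $r\ge\tilde r>0$ and $\|a\|_\infty\le r$,
$$\|r\rho(a/r)-\tilde r\rho(\tilde a/\tilde r)\|_\infty\le(1+L)(r-\tilde r)+L\|a-\tilde a\|_\infty .$$

Finally, let $z\in X$ and choose a vertex $v$ with $z_v\ge1/6$. The orbit of $v$ has two or three elements, so it equals $\{v,gv,g^{-1}v\}$. It is not a simplex of $X$, since otherwise its barycenter would be fixed by $g$. Thus $z$ vanishes at $gv$ or at $g^{-1}v$, which gives (3.2). □

We now prove the main theorem.

**Theorem 3.1.** *There are absolute constants $k_0\ge1$ and $c_0>0$ with the following property. Let $C$ be a convex subset of a real normed space $E$, and let $D\subset C$ be bounded with $\chi(D)>0$. Then there are uniformly $k_0$-Lipschitzian mappings $T_1,T_2:C\to C$ with $T_1^7=T_1$ and $T_2^7=T_2$ such that*

(i) *$\|x-T_1x\|\ge c_0\,\chi(D)$ for every $x\in C$;*

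(ii) *$Fix(T_2)=\emptyset$ and $d(T_2)=0$.*

*Proof.* Write $\chi=\chi(D)$. Let $Z$ be either $X$ or $X'$, let $W$ be its set of coordinates, and let $\rho_Z:\ell_\infty(W)\to Z$ be the retraction from Lemma 3.3. Let $\lambda_0$ be a common Lipschitz constant of the two retractions. It is an absolute constant.

Take the points given by Lemma 2.5, and index the sequence $\{x_n\}$ by the countable set $W$. Define
$$\iota(z)=\sum_{w\in W}z_wx_w=x_*+\sum_{w\in W}z_wu_w,\qquad z\in Z.$$
By convexity, $\iota(Z)\subset C$. A difference of two points of $Z$ has at most fourteen nonzero coordinates. With $\beta=7^{-13}/2$, Lemma 2.4 gives
$$\beta\chi\|z-\tilde z\|_\infty\le\|\iota(z)-\iota(\tilde z)\|\le42\chi\|z-\tilde z\|_\infty,\qquad\forall\,z,\tilde z\in Z. \tag{3.3}$$
By Lemma 2.1, $\iota^{-1}$ extends to a $(\beta\chi)^{-1}$-Lipschitz mapping $F:E\to\ell_\infty(W)$. Put
$$T=\iota\circ g\circ\rho_Z\circ F:C\to C.$$
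Since $\rho_Z\circ F\circ\iota$ is the identity of $Z$, we have
$$T^n=\iota\circ g^n\circ\rho_Z\circ F,\qquad\forall\,n\ge1.$$
As $g$ is an isometry of order six, $T^7=T$, and $T$ is uniformly $k_0$-Lipschitzian with $k_0=42\lambda_0/\beta$.

Let $T_1$ be the mapping obtained for $Z=X$. For $x\in C$, write $T_1x=\iota(z)$. Then $T_1^2x=\iota(gz)$, and (3.2) and (3.3) yield
$$k_0\|x-T_1x\|\ge\|T_1x-T_1^2x\|\ge\beta\chi/6.$$
This proves (i) with $c_0=\beta/(6k_0)$.

Let $T_2$ be the mapping obtained for $Z=X'$. For $z'=(rz,(1-r)\delta_j)\in X'$, we have
$$r/6\le\|gz'-z'\|_\infty\le r.$$
A fixed point of $T_2$ would have the form $\iota(z')$ with $gz'=z'$, which is impossible since $r>0$. Taking $r=2^{-j}$ gives $d(T_2)\le42\chi2^{-j}$ for every $j$. This proves (ii). □

**Corollary 3.1.** *For a nonempty convex subset $C$ of a real normed space, the following are equivalent:*

(i) *$C$ is compact;*

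(ii) *every uniformly Lipschitzian self-mapping of $C$ has a fixed point;*

(iii) *every uniformly $k_0$-Lipschitzian self-mapping of $C$ has a fixed point.*

*Proof.* Schauder's theorem gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Suppose that $C$ is not compact. If some bounded subset of $C$ is not totally bounded, then (iii) fails by Theorem 3.1. Otherwise, there are two cases.

CASE A: $C$ is not complete. In the completion of the space, choose $z\in\overline C\setminus C$, and take $y_j\in C$ with $\|y_j-z\|\le2^{-j}/8$ for $j\in\mathbb N$. Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=z$ and $\varphi(2^{-j})=y_j$, with $\varphi$ affine on each $[2^{-j-1},2^{-j}]$ and constant on $[1,\infty)$. Then $\varphi$ is $\frac12$-Lipschitz and $\varphi(t)\in C$ for $t>0$. Hence $Tx=\varphi(\|x-z\|)$ is a contraction of $C$. It has no fixed point, since $\|Tx-z\|\le\frac12\|x-z\|$ and $z\notin C$.

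CASE B: $C$ is complete. Its closed bounded subsets are then compact, so $C$ is unbounded. Fix $x_0\in C$ and take $y_n\in C$ with $\|y_n\|\to\infty$. For large $n$, the points $x_0+(y_n-x_0)/\|y_n-x_0\|$ lie in $C$, and a subsequence converges to some $x_0+u$ with $\|u\|=1$. By convexity and completeness, $x_0+tu\in C$ for all $t\ge0$. The mapping $Tx=x_0+(\|x-x_0\|+1)u$ is nonexpansive and has no fixed point. □

The displacement in Theorem 3.1 (i) has the largest possible order.

**Corollary 3.2.** *Let $C$ be a nonempty bounded convex subset of a real normed space. Then*
$$c_0\,\chi(C)\le\sup_Td(T)\le2\chi(C),$$
*where $T$ runs over the uniformly $k_0$-Lipschitzian self-mappings of $C$.*

*Proof.* The lower estimate follows from Theorem 3.1 (i). For $r>2\chi(C)$, cover $C$ by finitely many open balls of radius $r$ with centers in $C$. The Schauder projection $P$ maps $C$ continuously into the convex hull of the centers, with $\|Py-y\|\le r$. By Brouwer's theorem, $x=PTx$ for some $x$. Hence $d(T)\le r$. □

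**Remark 3.1.** For $T_1$, no iterative scheme can achieve $\|x_n-T_1x_n\|\to0$. For $T_2$, a bounded sequence with this property exists. Thus, if $E$ is reflexive and $C$ is closed, $T_2$ has asymptotic fixed points in the sense of [2] although it has no fixed point.

We next show that uniform asymptotic regularity restores fixed points on sets of the kind used above.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Banach space. Let $\{T(t)\}_{t\in G}$ be a uniformly Lipschitzian, u.a.r. and asymptotically sparse semigroup on $C$ with a bounded orbit. Then $\bigcap_{t\in G}Fix(T(t))\ne\emptyset$.*

*Proof.* Let $L\ge1$ be a common Lipschitz constant, let $x\in C$ have a bounded orbit, and take $\{u_n\}$, $m$ and $x_*$ from Definition 2.1.

Put $q(y)=\operatorname{dist}(y,x_*+\Sigma_m)$. Since $\Sigma_m$ is closed, we may choose, for every $y$, a point
$$\pi(y)=x_*+\sum_ja_j(y)u_j\in x_*+\Sigma_m\quad\text{with}\quad\|y-\pi(y)\|\le2q(y).$$
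Define the tails $\tau_N(y)=\sum_{j>N}|a_j(y)|$. By Lemma 2.4, they are bounded on bounded sets, uniformly in $N$, and there is a constant $c$ independent of $N$ such that
$$|\tau_N(y)-\tau_N(\tilde y)|\le c\big(\|y-\tilde y\|+q(y)+q(\tilde y)\big). \tag{3.4}$$

For $s=(s_0,\dots,s_{m-1})\in[0,1]^m$ and $n_0,\dots,n_m\in\mathbb N$, define
$$y_m=T(n_m)x,\qquad y_i=T(n_i)\big((1-s_i)x+s_iy_{i+1}\big)\quad(i=m-1,\dots,0), \tag{3.5}$$
and put $Y(s)=y_0$. We have
$$\|y_i-x\|\le\sup_t\|T(t)x-x\|+L\|y_{i+1}-x\|.$$
Therefore all points occurring in (3.5), or in a shorter recursion of the same form, lie in one bounded set $B\subset C$. It also follows that $Y$ is Lipschitz in $s$, with a constant independent of $n_0,\dots,n_m$.

Fix a free ultrafilter on $\mathbb N$. For bounded real expressions, write
$$\operatorname{Lim}=\lim_{N_0}\lim_{n_0}\lim_{N_1}\lim_{n_1}\cdots\lim_{N_m}\lim_{n_m},$$
where each limit is taken along that ultrafilter. This operation commutes with continuous functions of finitely many variables. Only tuples with $N_0<\dots<N_m$ affect its value. Define
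$$\mu_i(s)=\operatorname{Lim}\big[\tau_{N_i}(Y(s))-\tau_{N_{i+1}}(Y(s))\big]\quad(0\le i<m),\qquad \mu_m(s)=\operatorname{Lim}\tau_{N_m}(Y(s)).$$
Since $Y(s)\in T(n_0)B$, condition (2.2) gives $\operatorname{Lim}q(Y(s))=0$. By (3.4), every $\mu_i$ is Lipschitz on $[0,1]^m$.

The $m+1$ expressions under the limits are the sums of $|a_j(Y(s))|$ over $m+1$ disjoint sets of indices. They are nonnegative. At least one of them vanishes, because at most $m$ coefficients are nonzero. Consequently,
$$\min_{0\le i\le m}\mu_i(s)=0,\qquad\forall\,s\in[0,1]^m. \tag{3.6}$$

We now examine the faces of the cube. Fix $i<m$.

Suppose that $s_i=0$. Then $Y(s)$ depends only on $n_0,\dots,n_i$. It is therefore a fixed vector when the limits in $n_m$ and $N_m$ are taken. Hence
$$s_i=0\ \Longrightarrow\ \mu_m(s)=0. \tag{3.7}$$

Suppose that $s_i=1$. Then $y_i=T(n_i)y_{i+1}$ and $y_{i+1}\in T(n_{i+1})B$. Let $\widetilde Y$ be obtained from (3.5) by replacing $y_i$ with $y_{i+1}$. This vector does not depend on $n_i$, and
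$$\|Y(s)-\widetilde Y\|\le L^i\sup_{w\in B}\|T(n_i)T(n_{i+1})w-T(n_{i+1})w\|.$$
The limit in $n_{i+1}$ is taken with $n_i$ fixed, so (2.1) gives $\operatorname{Lim}\|Y(s)-\widetilde Y\|=0$. Also $\operatorname{Lim}q(\widetilde Y)=0$, because $\widetilde Y$ lies in $T(n_0)B$ if $i\ge1$ and in $T(n_1)B$ if $i=0$. By (3.4), we may compute $\mu_i(s)$ with $\widetilde Y$ in place of $Y(s)$.

For fixed $n_0,\dots,n_{i-1}$, put
$$f(N)=\lim_{n_{i+1}}\cdots\lim_{n_m}\tau_N(\widetilde Y).$$
Since $f$ does not depend on $n_i$,
$$\lim_{N_i}\lim_{n_i}\lim_{N_{i+1}}\big[f(N_i)-f(N_{i+1})\big]=0.$$
Thus
$$s_i=1\ \Longrightarrow\ \mu_i(s)=0. \tag{3.8}$$

By (3.7) and (3.8), Lemma 2.3 applies to $F_i=\mu_i-\mu_m$, $0\le i<m$. It gives a point $s^*$ with $\mu_0(s^*)=\dots=\mu_m(s^*)$. By (3.6), all these numbers are zero. Adding them, we obtain
$$\operatorname{Lim}\tau_{N_0}(Y(s^*))=0. \tag{3.9}$$

The operation $\lim_{n_0}\cdots\lim_{n_m}$ is the limit along an ultrafilter $\mathcal W$ on $\mathbb N^{m+1}$. Let $\varepsilon>0$. By (3.9), there is $N$ such that $\tau_N(Y(s^*))<\varepsilon$ and $q(Y(s^*))<\varepsilon$ on a member of $\mathcal W$. On that member, $Y(s^*)$ lies within $(R+2)\varepsilon$ of a bounded subset of the finite-dimensional affine space $x_*+\operatorname{span}\{u_1,\dots,u_N\}$. Cover this subset by finitely many balls of radius $\varepsilon$. Then, on some member of $\mathcal W$, the values of $Y(s^*)$ lie in a single ball of radius $(R+3)\varepsilon$.

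Thus $Y(s^*)$ is Cauchy along $\mathcal W$, and it converges in norm to some $z\in C$. Finally, $Y(s^*)\in T(n_0)B$ and $n_0\to\infty$ along $\mathcal W$. For every $h\in G$, condition (2.1) gives
$$\|T(h)z-z\|=\lim_{\mathcal W}\|T(h)Y(s^*)-Y(s^*)\|=0. \qquad\square$$

As an application, we obtain an existence result for the split equality fixed point problem considered in [2].

**Corollary 3.3.** *Let $E_1,E_2,E_3$ be real Banach spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. Let $\{T(t)\}_{t\ge0}$ and $\{S(t)\}_{t\ge0}$ satisfy the hypotheses of Theorem 3.2 on $C\subset E_1$ and $Q\subset E_2$, respectively. Suppose that*
$$\Omega=\{(x,y)\in C\times Q:Ax=By\}$$
*is nonempty and invariant under $(x,y)\mapsto(T(t)x,S(t)y)$ for all $t\ge0$. Then there is $(x^*,y^*)\in\Omega$ with $T(t)x^*=x^*$ and $S(t)y^*=y^*$ for all $t\ge0$.*

*Proof.* Give $E_1\times E_2$ the maximum norm. The product semigroup on the closed convex set $\Omega$ is uniformly Lipschitzian and u.a.r. Its orbits are bounded, since one bounded orbit of a uniformly Lipschitzian semigroup makes all of its orbits bounded. Let $\{u_n\}$ and $\{v_n\}$ be the uniformly independent sequences of the two semigroups. Then $(u_1,0),(0,v_1),(u_2,0),(0,v_2),\dots$ is uniformly independent, and the product semigroup is asymptotically sparse with respect to it. Theorem 3.2 now applies. □

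## 4. Examples

The first example shows that asymptotic sparsity cannot be omitted from Theorem 3.2. In particular, uniform asymptotic regularity and the uniform Lipschitz condition alone do not yield the fixed points assumed in [1, 2].

**Example 4.1.** Let $C=\{x\in\ell_2:x\ge0,\ \|x\|\le1\}$. Let $U$ be the right shift on $\ell_1$ and put $P_t=\exp(t(U-I))$. These operators are positive and preserve the sum of the coordinates. Squares and square roots below are taken coordinatewise. For $x\in C$, consider the autonomous equation in $\ell_1$
$$u'=(U-I)u+\Big(1-\sum_ju_j\Big)u+\Big(1-\sum_ju_j\Big)^2\delta_0,\qquad u(0)=x^2.$$
Put $D_x=1-\|x\|^2$. Summing the coordinates gives $1-\sum_ju_j(t)=D_xe^{-t}$. For fixed $t$, let $\alpha_x(s)=\exp\big(D_x(e^{-s}-e^{-t})/2\big)$. The solution is
$$u(t)=P_t\big(\alpha_x(0)^2x^2\big)+\int_0^t\big(\alpha_x(s)D_xe^{-s}\big)^2P_{t-s}\delta_0\,ds\ \ge0.$$
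Hence $T(t)x=\sqrt{u(t)}$ defines a semigroup on $C$. It is continuous in $t$, since $\|\sqrt u-\sqrt v\|_2^2\le\|u-v\|_1$ for $u,v\ge0$.

Each coordinate of $T(t)x$ is a weighted $L^2$ norm of the pair $\big(\alpha_x(0)x,\ s\mapsto\alpha_x(s)D_xe^{-s}\big)$. The weights do not depend on $x$, and they add up to one over all coordinates. By the triangle inequality,
$$\|T(t)x-T(t)y\|^2\le\|\alpha_x(0)x-\alpha_y(0)y\|^2+\int_0^t|\alpha_x(s)D_x-\alpha_y(s)D_y|^2e^{-2s}\,ds.$$
We have $|D_x-D_y|\le2\|x-y\|$, $\alpha_x\le\sqrt e$ and $|\alpha_x-\alpha_y|\le\sqrt e\,\|x-y\|$. So the right side is at most $(4e+9e/2)\|x-y\|^2$, and every $T(t)$ is $5$-Lipschitz.

After time $t/2$, the last two terms of the equation add a total mass of at most $e^{-t/2}$. Therefore
$$\|T(t+h)x-T(t)x\|^2\le2e^{-t/2}+\|P_{t/2+h}-P_{t/2}\|_{\ell_1\to\ell_1}.$$
The last term is the $\ell_1$ distance between the Poisson distributions with means $t/2+h$ and $t/2$, which tends to zero as $t\to\infty$. Thus the semigroup is u.a.r.

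A common fixed point $x$ would satisfy $D_x=0$ and $Ux^2=x^2$. This is impossible, since the shift has no nonzero fixed vector.

**Example 4.2.** Let $1<p<\infty$ and $C=\{x\in\ell_p:x\ge0,\ \sum_jx_j\le1\}$. This set is convex, weakly compact and noncompact, and it has empty interior. Theorem 3.1 gives a uniformly $k_0$-Lipschitzian mapping $T_1:C\to C$ with $d(T_1)>0$. By its construction, all orbits are finite and the range lies in a set $x_*+\Sigma_6$. Hence $\{T_1^n\}_{n\in\mathbb N}$ satisfies every hypothesis of Theorem 3.2 except uniform asymptotic regularity.

The bounded orbit cannot be omitted either, as $T(t)x=\sqrt{x^2+t}$ on $[0,\infty)\subset\ell_2$ shows, where the half-line is taken along a coordinate axis.

## 5. Conclusion

We proved that compactness of a convex set in a normed space is equivalent to the fixed point property for uniformly Lipschitzian mappings, and that one absolute constant suffices to test this property. We also proved that u.a.r. uniformly Lipschitzian semigroups on closed convex subsets of Banach spaces have common fixed points if they have a bounded orbit and are asymptotically sparse.

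Two questions are not settled here. We have not computed $k_0$; by Theorem 1.3, it is at least $\pi/2$. Also, Theorem 3.1 produces discrete semigroups which are not u.a.r. We do not know whether every noncompact closed convex set carries a one-parameter semigroup without common fixed points which is both u.a.r. and uniformly Lipschitzian. By Theorem 3.2, such a semigroup on a bounded set cannot be asymptotically sparse.

## References

[1] P. Cholamjiak, P. Sunthrayuth, A Halpern-type iteration for solving the split feasibility problem and fixed point problem of Bregman relatively nonexpansive semigroup in Banach spaces, Filomat 32 (2018), 3211-3227.

[2] H.A. Abass, C. Izuchukwu, O.T. Mewomo, On split equality generalized equilibrium problems and fixed point problems of Bregman relatively nonexpansive semigroups, J. Appl. Numer. Optim. 4 (2022), 357-380.

[3] V. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955), 30-45.

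[4] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985), 633-639.

[5] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983), 439-445.

[6] T. Domínguez Benavides, M.A. Japón, Compactness and the fixed point property in $\ell_1$, J. Math. Anal. Appl. 444 (2016), 69-79.

[7] C.S. Barroso, V. Ferreira, Retraction methods and fixed point free maps with null minimal displacements on unit balls, preprint, 2023.

[8] K. Goebel, W.A. Kirk, A fixed point theorem for transformations whose iterates have uniform Lipschitz constant, Studia Math. 47 (1973), 135-140.

[9] Y. Ma, The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces, arXiv:2612.05799, 2026.

[10] The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space, arXiv:2612.23254, 2026.

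[11] P.E. Conner, E.E. Floyd, On the construction of periodic maps without fixed points, Proc. Amer. Math. Soc. 10 (1959), 354-360.

[12] A. Wiśnicki, On the structure of fixed-point sets of asymptotically regular semigroups, arXiv:1201.0986, 2012.

[13] P.K. Lin, A uniformly asymptotically regular mapping without fixed points, Canad. Math. Bull. 30 (1987), 481-483.

[14] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, Providence, 2000.

[15] J. Milnor, Construction of universal bundles, II, Ann. of Math. 63 (1956), 430-436.

[16] A. Hatcher, Algebraic Topology, Cambridge University Press, Cambridge, 2002.

[17] E.C. Zeeman, Relative simplicial approximation, Proc. Cambridge Philos. Soc. 60 (1964), 39-43.

[18] W. Kulpa, The Poincaré-Miranda theorem, Amer. Math. Monthly 104 (1997), 545-550.
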